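# Query lower bounds for long-tail inference in extreme multi-label classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme classifiers are fast because they evaluate few label probabilities per instance. Long-tail measures, however, can depend on the probabilities that are skipped. We study the worst-case regret attainable with $k'$ model queries per instance for macro-precision, macro-recall, macro-F1 and coverage at $k$. A query returns the exact probability that a chosen set of labels contains a relevant one, and all other computation is free. We assume $n$ test instances, $m\le nk$ labels, at most $s$ relevant labels per instance in expectation, and $k\le s\le k'\le c_0m$ for a small constant $c_0$. In this range we prove upper and lower bounds that match up to logarithmic factors in the number of queries. For macro-F1 and macro-recall, every deterministic algorithm has constant regret unless it makes $\Omega(nm)$ queries. Randomizing the threshold of the usual tree search lowers the macro-F1 regret to $\sqrt{s/k'}$, the optimal rate on a fixed label tree. With arbitrary label sets, the optimal rate is $k/k'+\sqrt{m/(nk')}$. For coverage it is $\min\{1,nks/(mk')\}$, with or without randomization.

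## 1 Introduction

In extreme multi-label classification (XMLC), a model assigns a few labels out of a very large set to each instance, and most labels are rare. Schultheis et al. [1] proposed to measure performance on these rare labels by macro-averages with a budget of $k$ predictions per instance. They optimize such measures in the expected test utility (ETU) framework [2], starting from the $n\times m$ matrix of label probabilities on the test set.

This matrix is usually too large to compute, and [1] offers two remedies. The first keeps the $k'$ largest probabilities of each instance, with the expectation that little is lost [1, Section 6]. The second searches a probabilistic label tree (PLT) [3]. It is not applied to macro-F1, because computing the expected number of positives of every label takes a traversal of the full tree [1, Appendix F.3]. We ask how far these methods can be improved.

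**Table 1.** Optimal worst-case regret with $k'$ queries per instance, up to constants and logarithmic factors in $k'$. Here $D=nk/m\ge1$, $s$ bounds the expected number of relevant labels per instance, and $k\le s\le k'\le c_0m$. All entries are capped at 1.

| Measure | Deterministic | Randomized, fixed tree | Randomized, any label sets |
|---|---|---|---|
| Macro-precision | $s/k'$ | $s/k'$ | $s/k'$ |
| Coverage | $Ds/k'$ | $Ds/k'$ | $Ds/k'$ |
| Macro-F1 | $1$ | $\sqrt{s/k'}$ | $k/k'+\sqrt{m/(nk')}$ |
| Macro-recall | $1$ | $Ds/k'+\sqrt{s/k'}$ | $k/k'+\sqrt{m/(nk')}$ |

Table 1 gives the answer. For macro-precision and coverage, discarding small probabilities is already optimal. For macro-F1, it can produce regret close to $1/2$, even when the discarded entries carry an arbitrarily small part of the probability mass. The obstacle noticed in [1] applies to every deterministic method, including approximate ones. It disappears when the search threshold is multiplied by one uniform random number per instance.

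The closest earlier results are upper bounds for tree search. Busa-Fekete et al. [4] bound the cost of finding all labels above a threshold, and Wydmuch et al. [5] use $A^*$-search to find the best weighted labels. The optimality of $A^*$ is relative to searches with the same heuristic. Jasinska et al. [3] tune thresholds for macro-F1 on sparse estimates, using observed labels and no budget. Budgeted macro-measures at the population level are studied in [6]. Shortlists have also been analyzed for facility location [7] and stochastic matching [8]. We know of no previous query lower bound for budgeted ETU inference.

Several of our tools come from other areas. The rounding rule in Section 4.2 is threshold sampling [9], which is also used to sparsify matrices [10]. Our testing argument adapts that of Arias-Castro, Candès and Davenport [11], and hiding a signal from exact linear queries under Gaussian noise is familiar from sparse recovery [12]. Perturbing an input within the kernel of a deterministic algorithm's queries is classical in information-based complexity [13]. Our contributions are the hard problems for the four measures and an approximation guarantee that holds for all prediction matrices at once.

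## 2 Setup and notation

There are $n$ test instances and $m$ labels. The label vectors $y_1,\dots,y_n\in\{0,1\}^m$ are independent, while labels of the same instance may be dependent. A *problem* specifies their distributions. We write
$$\eta_{ij}=\mathbb P(y_{ij}=1),\qquad P_j=\sum_i\eta_{ij},$$
and require $\sum_j\eta_{ij}\le s$ for every $i$. Instances are rows of $\eta$, and labels are columns.

A prediction matrix $\hat Y\in\{0,1\}^{n\times m}$ has exactly $k$ ones in each row. If $S_j$ is the set of instances for which label $j$ is predicted, the expected test utility is
$$\Psi(\hat Y;\eta)=\frac1m\sum_jf_j(S_j),$$
where $f_j(S_j)$ is the expected value of a binary measure for label $j$. The *regret* of an algorithm is $\max_{\hat Y}\Psi(\hat Y;\eta)$ minus the expected utility of its output.

An algorithm learns about the problem through adaptive queries. A query consists of an instance $i$ and a label set $A$, and returns
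$$\eta_{iA}=\mathbb P(y_{ij}=1\text{ for some }j\in A).$$
One-vs-all models provide these numbers for singletons, hashing methods [14] for buckets, and PLTs for the sets of leaves below nodes. An algorithm works *on a fixed tree* if it queries only the nodes of a given rooted tree with one leaf per label. It may visit them in any order. The *cost* of an algorithm is its expected number of queries divided by $n$, maximized over problems.

Put $D=nk/m$ and $L=\ln(nm)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Our main theorems assume
$$m\le nk,\qquad k\le s\le k'\le c_0m,\tag{1}$$
where $c_0$ is a sufficiently small absolute constant. The first condition holds at $k=5$ for all five benchmarks in [1]. Note that (1) implies $1/n\le k/m\le c_0$.

## 3 Performance measures and truncated probabilities

### 3.1 The share of a prediction

Fix a label and drop its index. Let $Y$ be its number of positives, and let $T$ be the number of positives in $S$. Precision, recall, F1 and coverage are
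$$\frac{T}{|S|},\qquad\frac TY,\qquad\frac{2T}{Y+|S|},\qquad\mathbf 1[T>0],$$
with $0/0=0$. For precision, $f(S)$ is the average of $\eta_i$ over $S$. For coverage, $f(S)=1-\prod_{i\in S}(1-\eta_i)\le\sum_{i\in S}\eta_i$.

Set $(a,b)=(1,0)$ for recall and $(a,b)=(2,1)$ for F1. Independence and the identity $1/(1+r)=\int_0^1(1-u)^r\,du$ give
$$f(S)=\sum_{i\in S}a\eta_i\,\mathbb E\frac1{1+b|S|+\sum_{l\ne i}y_l}=\sum_{i\in S}a\eta_i\int_0^1(1-u)^{b|S|}\prod_{l\ne i}(1-u\eta_l)\,du.\tag{2}$$
We call the $i$-th summand the *share* of entry $i$. It satisfies
$$\frac{a\eta_i}{1+b|S|+P}\le\text{share of }i\le\frac{12\eta_i}{1+P}.\tag{3}$$
The first inequality is Jensen's. The second follows from $\prod_{l\ne i}(1-u\eta_l)\le e^{1-uP}$ and $\int_0^1e^{-uP}du\le2/(1+P)$. The share is also at most $\eta_i$ for recall and at most $2\eta_i/|S|$ for F1.

The *semi-empirical* objective of [1] replaces $T$ and $Y$ by their expectations. For F1 its shares are $2\eta_i/(|S|+P)$, which obey the same upper bounds.

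### 3.2 Keeping the top-$k'$ labels

Small probabilities can be useless as predictions and still determine $P_j$. Truncation therefore makes some frequent labels look rare, and these labels attract the budget.

**Proposition 3.1.** *Let $0<\zeta<1/4$, and let $k'\ge2$ be an integer. There is a family of problems with $k=1$, $s=2$ and $m=O(k'/\zeta)$, in which the top $k'$ entries of every row contain at least a $1-\zeta$ fraction of its sum, such that for macro-F1:*

1. *On one problem in the family, every maximizer of the truncated objective, exact or semi-empirical, has regret at least $1/2-C\zeta$.*
2. *Every algorithm that sees only the truncated matrix has regret at least $1/4-C\zeta$ on some problem in the family.*

The proof is in Appendix A. There is no conflict with the regret bound of [1, Theorem 5.3], whose constants grow with the inverse label frequencies.

## 4 Efficient inference

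### 4.1 Search with a fixed threshold

Consider a binary tree of depth $d$ on a label set $B$. *Threshold search* at level $\tau$ queries the root, and then the children of every queried node whose answer is at least $\tau$. The first cost bound below is essentially that of [4].

**Lemma 4.1.** *Threshold search for instance $i$ finds every $j\in B$ with $\eta_{ij}\ge\tau$, together with $\eta_{ij}$. It makes at most $1+2d\sum_{j\in B}\eta_{ij}/\theta$ queries if $\tau=\theta$. The same bound holds in expectation if $\tau=\theta U$ with $U$ uniform on $(0,1]$.*

*Proof.* Answers do not increase down the tree, so no such label is missed. By the union bound, the answers at all internal nodes sum to at most $d\sum_{j\in B}\eta_{ij}$. In both cases, a node $A$ is expanded with probability at most $\eta_{iA}/\theta$. ∎

### 4.2 Search with a random threshold

Choose thresholds $\theta_j\in(0,1]$, and draw independent uniform variables $U_1,\dots,U_n$. Define
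$$\hat\eta_{ij}=\max\{\eta_{ij},\theta_j\}\cdot\mathbf 1[\eta_{ij}\ge\theta_jU_i].\tag{4}$$
Then $\mathbb E\hat\eta_{ij}=\eta_{ij}$. For labels with a common threshold $\theta$, one search at level $\theta U_i$ computes all entries (4) in row $i$.

An optimizer may favor entries that were rounded up, so we need more than unbiasedness.

**Theorem 4.2.** *Let $0<\delta\le1$, and suppose that $\theta_j\le\delta(1+P_j)$ for all $j$. For macro-recall and macro-F1,*
$$\mathbb E\max_{\hat Y}\bigl|\Psi(\hat Y;\eta)-\Psi(\hat Y;\hat\eta)\bigr|\le C\bigl(\sqrt\delta+D\delta\bigr).$$
*For macro-F1, the left side is also at most $C(\sqrt\delta+\max_j\theta_j)$, and both bounds hold for the semi-empirical objective as well.*

The proof is in Appendix B.1. Any optimizer can thus be run on $\hat\eta$. Its expected suboptimality on $\eta$ exceeds that on $\hat\eta$ by at most twice the bound.

The theorem permits larger thresholds for more frequent labels. To take advantage of this, we estimate each $1+P_j$ within a constant factor and search a separate tree for each frequency class.

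## 5 Regret bounds

For a measure and a column of Table 1, let $r(k')$ be the corresponding entry, capped at 1.

**Theorem 5.1 (Upper bounds).** *Assume (1). For each entry of Table 1, an algorithm of the stated type has regret at most $Cr(k')$ on every problem. In the first two columns it works on any binary tree of depth $d$, at cost at most $1+2dk'$. In the third column its cost is at most $Ck'L^2$.*

**Theorem 5.2 (Lower bounds).** *Assume (1). For each entry of Table 1, every algorithm of the stated type with cost at most $k'/L$ has regret at least $c\,r(k')$ on some problem. The second column holds for every tree, and the other columns hold for queries on arbitrary label sets. For macro-F1 and macro-recall, deterministic algorithms have worst-case regret at least $c$ even at cost $c_0m$. In all cases the hard problems have independent labels.*

The proofs are in Appendices B.2 and C. The lower bounds come from two difficulties.

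The first is finding the useful entries of $\eta$. We place a few large entries among many that are smaller by a constant factor. Locating a fixed fraction of the large ones is then almost as expensive as reading all of them. This gives the terms of order $1/k'$.

The second is deciding which labels are rare. We let $2k$ labels with equal probabilities compete for one instance. The best choice depends only on their total probability elsewhere, which is spread thinly over the test set. Estimating these totals gives the terms of order $1/\sqrt{k'}$. Against a deterministic algorithm, we can change a constant fraction of the totals by a constant without changing any answer.

## 6 Discussion

In the range (1), and up to logarithmic factors, the total number of queries needed for regret $\varepsilon$ is as follows.

- **Macro-precision** needs $ns/\varepsilon$ queries.
- **Coverage** needs $n^2ks/(m\varepsilon)$ queries. The worst-case work per instance therefore grows linearly with the test set, for $A^*$-search and for any other method.
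- **Macro-F1 and macro-recall** need $nk/\varepsilon+m/\varepsilon^2$ queries with randomization and freely chosen label sets. They need order $nm$ without randomization once $\varepsilon$ is below a fixed constant. On a fixed tree, macro-F1 needs $ns/\varepsilon^2$ queries.

Rule (4) with a common threshold $\theta$ requires no retraining. It changes each entry by at most $\theta$, so it changes instance-wise and macro-precision by at most $\theta$ and coverage by at most $D\theta$. One sparse matrix therefore serves all these measures, and also the mixed utilities of [1]. The third column of Table 1 asks more of the model, which must answer queries on sets of labels with similar frequencies.

Our results are worst-case statements with unoptimized constants, and we report no experiments. We count queries to exact probabilities and do not bound the time needed to optimize over the sparse matrix. The logarithmic gaps and the range $m>nk$ remain open.

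## A Regret of top-$k'$ truncation

*Proof of Proposition 3.1.* Take $M=\lceil k'/\zeta\rceil$ couples of labels and $k'$ decoy labels. Each couple has an *anchor* instance, at which its first label has probability $1$, its second has probability $1-\zeta$, and all other labels have probability $0$.

One label in each couple is *loaded*, and these choices index the family. There are $n_0$ further instances. At each of them, every decoy has probability $(1-\zeta)/k'$, every loaded label has probability $\zeta/M$, and all other labels have probability $0$. Truncation removes exactly the entries $\zeta/M$, so the truncated matrix does not depend on which labels are loaded.

By the share bounds, the value of a loaded label is at most
$$\frac{12}{1+\zeta n_0/M}+\frac{2\zeta}M,$$
which is below $3\zeta$ for large $n_0$. The decoys contribute at most $k'\le\zeta M$ in total. Hence $m\Psi$ is at most $4\zeta M$ plus the number of unloaded labels predicted at their anchors. Predicting every unloaded label at its anchor, and decoys elsewhere, gives $m\Psi\ge(1-\zeta)M$. Also $2M\le m\le(2+\zeta)M$.

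If the loaded labels are chosen uniformly at random, an algorithm that sees only the truncated matrix selects at most $M/2$ unloaded labels at their anchors in expectation. This proves part 2.

For part 1, load the first label of every couple. Given any prediction matrix, modify it to predict the first label at each anchor and a decoy at every other instance, keeping the decoys already predicted at those other instances. In either truncated objective, no decoy loses value. Each couple now has total value 1, which is a strict increase unless its first label was already predicted at its anchor. Every maximizer therefore selects the loaded label at every anchor. ∎

## B Detailed analysis of the upper bounds

### B.1 Stability under random thresholds

*Proof of Theorem 4.2.* Fix a label. Split its entries into $B=\{i:\eta_i\ge\theta\}$ and the complement $B^c$, with sums $P_B$ and $P_{B^c}$. Split the sum of shares accordingly as $f=f_B+f_{B^c}$. Hats denote the same quantities for $\hat\eta$, with the same set $B$.

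**Large entries.** These entries are unchanged by (4). Let $\Phi(u)=\prod_{l\in B^c}(1-u\eta_l)$. By (2),
$$\max_S|f_B(S)-\hat f_B(S)|\le2eP_B\int_0^1e^{-uP_B}\,|\Phi(u)-\hat\Phi(u)|\,du.\tag{5}$$
The entries of a column of $\hat\eta$ are independent, so $\mathbb E\hat\Phi=\Phi$. For $l\in B^c$,
$$\mathbb E(1-u\hat\eta_l)^2=1-2u\eta_l+u^2\theta\eta_l\le e^{-u\eta_l}.$$
This second moment exceeds $(1-u\eta_l)^2$ by a number in $[0,u^2\theta\eta_l]$. Replacing the factors of $\mathbb E\hat\Phi^2$ by those of $\Phi^2$ one at a time gives
$$\operatorname{Var}\hat\Phi(u)\le e\,u^2\theta P_{B^c}\,e^{-uP_{B^c}}.$$
The expectation of (5) is therefore at most
$$C\sqrt\theta\,P^{3/2}\int_0^1ue^{-uP/2}\,du\le\frac{C\sqrt\theta\,P^{3/2}}{(1+P)^2}\le C\sqrt\delta.$$

**Small entries.** These entries are at most $\theta$ in both matrices. By (3), $f_{B^c}(S)\le12\delta|S|$. Similarly, $\hat f_{B^c}(S)\le24\delta|S|$ for all $S$, unless $1+\hat P<(1+P)/2$. Since $\operatorname{Var}\hat P\le\theta P$, Chebyshev's inequality bounds the probability of this event by $4\delta$. When it occurs, we use $\hat f_{B^c}(S)\le1$.

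Every prediction matrix has $\sum_j|S_j|=Dm$. Averaging over labels proves the first bound. For F1, both $f_{B^c}(S)$ and $\hat f_{B^c}(S)$ lie in $[0,2\theta]$, which proves the second.

For semi-empirical F1, the small entries are treated in the same way. For the large ones, let $S$ be nonempty and put $t=\sum_{i\in S\cap B}\eta_i$. Since $2t\le|S|+\hat P$,
$$\left|\frac{2t}{|S|+P}-\frac{2t}{|S|+\hat P}\right|\le\frac{|P-\hat P|}{1+P}.$$
The right side does not depend on $S$ and has expectation at most $\sqrt\delta$. ∎

### B.2 Regret and cost

*Proof of Theorem 5.1.* Entries equal to 1 need no queries. In the other cases, the algorithm builds a sparse matrix and outputs a maximizer of $\Psi$ for it. Its regret is at most twice the expected uniform error.

**Precision and coverage.** Search at level $\theta=s/k'$, and set all entries below $\theta$ to zero. Precision changes by at most $\theta$ for each label, and coverage by at most $\theta|S_j|$. The uniform errors are thus at most $s/k'$ and $Ds/k'$. Lemma 4.1 gives the cost.

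**F1 and recall on a fixed tree.** Use (4) with $\theta_j=\delta=s/k'$, and apply Theorem 4.2 and Lemma 4.1.

**F1 and recall with arbitrary sets.** First compute (4) on a balanced tree with common threshold $\theta_0=1/(30L)$, at cost $O(sL^2)$. For each column, $\hat P_j-P_j$ is a sum of independent centered variables bounded by $\theta_0$, with total variance at most $\theta_0P_j$. Bernstein's inequality gives
$$\mathbb P\bigl(|\hat P_j-P_j|>(1+P_j)/2\bigr)\le2e^{-1/(10\theta_0)}=2(nm)^{-3}.$$
Let $\beta_j$ be $(1+\hat P_j)/2$ rounded down to a power of two. With probability at least $1-(nm)^{-2}$, all labels satisfy
$$(1+P_j)/8\le\beta_j\le1+P_j.\tag{6}$$

Now put $\delta=m/(nk')\le1$ and $\theta_j=\min\{1,\delta\beta_j\}$. There are $O(L)$ distinct thresholds. Build a balanced tree for the labels of each threshold, and compute (4) with fresh randomness. Under (6), we have $P_j/\theta_j\le P_j+8/\delta$. By Lemma 4.1, the expected number of queries is then at most
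$$CL\,(n+ns+8m/\delta)\le CLnk'.$$
By Theorem 4.2, the regret is at most $C(\sqrt\delta+D\delta)$, where $D\delta=k/k'$. If (6) fails, the second stage makes at most $2nm$ queries and has regret at most 1. This changes neither bound by more than a constant factor. ∎

## C Detailed analysis of the lower bounds

All problems in this appendix have independent labels. Put $\lambda_{ij}=-\ln(1-\eta_{ij})$. A query $(i,A)$ then reveals exactly $\sum_{j\in A}\lambda_{ij}$. For $\lambda_{ij}\le1$ we have $\lambda_{ij}/2\le\eta_{ij}\le\lambda_{ij}$.

We draw a problem at random and compare the algorithm with a *reference* prediction that knows the problem. Entries that we do not specify are zero. At least $m/2\ge k$ columns will be entirely zero, so the reference can fill its unused slots with these labels. We may assume that algorithms never repeat a query.

We will also use the following observation. If the worst-case regret of an algorithm is at least $cX-CX'$ and also at least $cX'$, where $X,X'\ge0$, then it is at least a constant times $X+X'$.

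### C.1 Information in adaptive queries

Let $\sigma_e$, $e\in\mathcal E$, be independent Bernoulli$(\pi)$ bits. Each bit is attached to a nonempty set of entries, with at most one entry in each row, and these sets are disjoint. An entry attached to $e$ has
$$\lambda_{ij}=\mu+\Delta\sigma_e+\nu\xi_{ij},$$
where $\Delta,\nu>0$ and the $\xi_{ij}$ are independent $N(0,1/(8L))$ variables clipped to $[-1,1]$. All other entries are fixed. Suppose that every outcome is a valid problem.

**Lemma C.1.** *If an algorithm has cost at most $k'/L$, and $x_e\in\{0,1\}$ are functions of its output, then*
$$\Bigl|\mathbb E\sum_e(\sigma_e-\pi)x_e\Bigr|\le2\pi\,\frac\Delta\nu\sqrt{|\mathcal E|\,nk'}+\frac1{nm}.$$

*Proof.* Run the algorithm with unclipped noise, extending it arbitrarily to impossible answers. The two runs differ with probability at most $2nm\,e^{-4L}=2(nm)^{-3}$. This changes the left side by at most $1/(nm)$.

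View each query as a linear functional of the attached entries in its row. Subtract its projection onto the span of the earlier queries in that row. Discard it if the result is zero, and otherwise normalize it to a unit vector $w_t$. The new answers carry the same information as the old ones. At most $nm$ queries remain, so their expected number in the unclipped run is at most $nk'/L+2(nm)^{-2}\le2nk'/L$.

Condition on $\sigma$ and on the algorithm's internal randomness. Given the past, each new answer is Gaussian with variance $\nu^2/(8L)$ and with mean equal to its noiseless value. This holds because $w_t$ is orthogonal to all earlier query vectors.

Let $W_e$ be the sum over $t$ of the squared coordinate of $w_t$ at the entry attached to $e$, if there is one. Then $\sum_e\mathbb EW_e\le2nk'/L$. By the chain rule, the relative entropy of the transcript with $\sigma_e=0$ with respect to the transcript with $\sigma_e=1$, all other bits being fixed, is $4L(\Delta/\nu)^2$ times the conditional mean of $W_e$ under $\sigma_e=0$. Pinsker's and Jensen's inequalities give
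$$\bigl|\mathbb E[x_e\mid\sigma_e=1]-\mathbb E[x_e\mid\sigma_e=0]\bigr|\le\frac\Delta\nu\sqrt{2L\,\mathbb E[W_e\mid\sigma_e=0]}.$$
Multiply by $\pi(1-\pi)$ and use $(1-\pi)\,\mathbb E[W_e\mid\sigma_e=0]\le\mathbb EW_e$ to obtain
$$|\mathbb E(\sigma_e-\pi)x_e|\le\pi\frac\Delta\nu\sqrt{2L\,\mathbb EW_e}.$$
Summing over $e$ and applying Cauchy–Schwarz completes the proof. ∎

For fixed trees we use a simpler fact. A set *splits* a pair if it contains exactly one of its members.

**Lemma C.2.** *In any label tree, all but at most one of the labels can be arranged in disjoint pairs so that each node splits at most one pair.*

*Proof.* Work upward from the leaves. Each node receives at most one unpaired label from each child. It pairs these labels arbitrarily and passes at most one to its parent. Only the label passed upward can be paired outside the node. ∎

### C.2 Finding the useful entries

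**Proposition C.3.** *Under (1), every algorithm of cost at most $k'/L$ has worst-case regret at least $cs/k'$ for macro-precision, $c\min\{1,Ds/k'\}$ for coverage, and $ck/k'$ for macro-F1 and macro-recall.*

*Proof.* We will fix a small constant $\gamma\le1/3$ and then a large constant $C_1\ge1/\gamma$. Until they are fixed, $c$ and $C$ do not depend on them. Put $K=\lceil C_1k'\rceil$, and take $c_0$ small enough that $K\le m/4$.

Place $G=\lfloor m/(4K)\rfloor$ blocks along the diagonal of the matrix. Each has $K$ columns and $N=\lfloor n/G\rfloor$ rows. Note that $1\le G\le n$. The set $\mathcal E$ of block entries satisfies
$$nK/2\le|\mathcal E|\le nK,\qquad2DK/k\le N\le8DK/k.$$
Give each block entry its own Bernoulli$(\pi)$ bit, and set
$$\lambda_e=h(2\gamma+\sigma_e+\gamma\xi_e).$$
Call $e$ a *spike* if $\sigma_e=1$. The parameters are given below, where $w$ will be the order of the value of one spike.

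| Measure | $h$ | $\pi$ | $w$ |
|---|---|---|---|
| Precision | $s/(2K)$ | $1/(8N)$ | $h$ |
| Coverage | $\min\{s/(2K),1/(5D)\}$ | $k/(8K)$ | $h$ |
| F1 | $k/(2K)$ | $k/(8K)$ | $h/D$ |
| Recall | $k/(2K)$ | $k/(8K)$ | $h/(1+\gamma D)$ |

In all cases $h\le\gamma$ and $\pi K\le k/8$, and row sums are at most $2hK\le s$. Spikes have probabilities in $[h/2,2h]$, and other block entries have probabilities in $[\gamma h/2,3\gamma h]$.

Let $Z=\pi|\mathcal E|$ be the expected number of spikes. Then $Z\ge m/64$ for precision and $Z\ge nk/16$ for the other measures. For F1 and recall we have $D\le Nh\le4D$, so every block column has $P_j\ge\gamma D/2$.

**The reference.** Call a spike *good* if its row contains at most $k$ spikes and its column contains at most $1+4\pi N$. Given that an entry is a spike, Markov's inequality shows that these conditions fail with probabilities at most $1/8$ and $1/4$. The expected number of good spikes is therefore at least $Z/2$. The reference predicts all of them.

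For precision, a good spike is the only spike in its column and earns at least $h/2$. For the other measures, its column has at most $5D$ spikes. For coverage, $q\le5D$ good spikes earn at least $1-e^{-hq}\ge hq/2$. For F1 and recall, such a column has $P_j\le3\gamma hN+10hD\le22\gamma D$, so (3) shows that each good spike has share at least $cw$. In every case, the reference has $\mathbb E[m\Psi]\ge cwZ$.

**The algorithm.** By Section 3.1, predicted entries that are not spikes contribute at most the following amounts to $m\Psi$:

- $3\gamma hm$ for precision;
- $3\gamma hnk$ for coverage;
- $6\gamma hm$ for F1;
- $36\gamma hnk/(1+\gamma D/2)$ for recall.

Each amount is at most $C\gamma wZ$. A predicted spike contributes at most $2h$ for precision and coverage, and at most $24h/(1+\gamma D/2)$ for F1 and recall. In each case this is at most $Cw/\gamma$.

Let $x_e$ indicate that entry $e$ is predicted, so that $\sum_ex_e\le nk$. By Lemma C.1 with $\Delta/\nu=1/\gamma$, the expected number of predicted spikes is at most
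$$\pi nk+\frac{2\pi}\gamma\sqrt{|\mathcal E|nk'}+\frac1{nm}\le\frac{CZ}{\gamma\sqrt{C_1}}.$$
The expected regret is therefore at least
$$\frac{wZ}m\left(c-C\gamma-\frac C{\gamma^2\sqrt{C_1}}\right).$$
Choose $\gamma$ and then $C_1$ so that the bracket is at least $c/2$. Finally, $wZ/m\ge h/64$ for precision, F1 and recall, and $wZ/m\ge hD/16$ for coverage. Substituting $h$ gives the stated rates. ∎

**Proposition C.4.** *Under (1), every algorithm of cost at most $k'/L$ on a fixed tree has worst-case macro-recall regret at least $c\min\{1,Ds/k'\}$.*

*Proof.* Use the same blocks, with $C_1\ge32$ and the values of $h$ and $\pi$ for coverage. Replace each block column by one pair from Lemma C.2, and call its members *rare* and *common*. This uses $2GK\le m/2$ labels.

A *cell* consists of a row and a pair in the same block. Independently in each cell, one member gets probability $h$ and the other gets zero. The rare member is chosen with probability $\pi$, in which case the cell is a spike. Row sums are $Kh\le s$. A query depends on the state of at most one cell, and we let it reveal that state.

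Define good spikes as before. A rare label with a good spike has $P_j\le5Dh\le1$. By (3), the reference obtains $\mathbb E[m\Psi]\ge hZ/4$.

The algorithm reveals at most $\pi nk'$ spikes in expectation. Given its transcript, each unrevealed cell is still a spike with probability $\pi$. It therefore predicts the rare member at no more than $\pi n(k'+k)\le4Z/C_1\le Z/8$ spikes in expectation. Each of these has share at most $h$.

A common label has $P_j\ge hN/2$ unless more than half of its cells are spikes, which happens with probability at most $2\pi$. By (3), common labels contribute at most
$$24nk/N+2\pi m\le13mk/K$$
in expectation. The expected regret is thus at least $hD/128-13k/K$. Combining this with the bound $ck/k'$ of Proposition C.3 proves the claim. ∎

### C.3 Deciding which labels are rare

From now on the measure is F1 or recall. Let $M$ be the largest multiple of $2k$ that is at most $m/4$, so that $M\ge m/8$. Take $M$ *candidate* labels, divide them into groups of $2k$, and divide each group into $k$ *couples*.

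Each group has an *anchor* row, in which its labels have probability $1/2$. Such a row sums to $k\le s$. There are at most $n/8$ anchors. The other $n_0\ge n/2$ rows are *ordinary*.

By (2), predicting candidate $j$ only at its anchor has value
$$v_j=\frac a2\int_0^1(1-u)^b\prod_{i\text{ ordinary}}(1-u\eta_{ij})\,du.$$
Further predictions of $j$ cannot increase the share of its anchor entry.

Let $x_j$ indicate that the algorithm predicts $j$ at its anchor. The budget gives $\sum_jx_j\le M/2$. If all entries in ordinary rows are at most $\rho$, the share bounds give
$$\Psi\le\frac1m\sum_jx_jv_j+R,\qquad R=\begin{cases}2\rho&\text{for F1},\\D\rho&\text{for recall}.\end{cases}\tag{7}$$

For $0\le t\le2$, define
$$\varphi(t)=\frac a2\int_0^1(1-u)^b(1-ut/n_0)^{n_0}\,du.$$
Since $n_0\ge4$, we have $(1-ut/n_0)^{n_0}\ge e^{-4}$. Differentiating under the integral gives
$$\varphi'\le-e^{-4}/6,\qquad0\le\varphi''\le1.\tag{8}$$

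**Lemma C.5.** *Give the candidates independent fair bits $\sigma_j$. Suppose that, given the bits, the ordinary entries $\eta_{ij}$ of candidate $j$ are i.i.d. with mean $t_{\sigma_j}/n_0$ and variance at most $\omega^2/n_0$, where $0\le t_0<t_1\le2$. If*
$$\Bigl|\mathbb E\sum_j(\sigma_j-\tfrac12)x_j\Bigr|\le M/16,\tag{9}$$
*then the expected regret is at least $c(t_1-t_0)-\omega-R$.*

*Proof.* By independence, $\mathbb E[v_j\mid\sigma]=\varphi(t_{\sigma_j})$. The value $v_j$ is 1-Lipschitz in each entry, so the Efron–Stein inequality gives $\mathbb E|v_j-\varphi(t_{\sigma_j})|\le\omega$.

Let $\bar\varphi$ be the average of $\varphi(t_0)$ and $\varphi(t_1)$, and let $\Gamma=\varphi(t_0)-\varphi(t_1)$. Then $\varphi(t_{\sigma_j})=\bar\varphi-\Gamma(\sigma_j-\frac12)$, and $\Gamma\ge c(t_1-t_0)$ by (8). By (9),
$$\mathbb E\sum_jx_jv_j\le M\bar\varphi/2+M\Gamma/16+M\omega.$$
The reference chooses a label with the smaller bit in each couple and predicts it only at its anchor. That bit has mean $1/4$, so the reference has $\mathbb E[m\Psi]=M\bar\varphi/2+M\Gamma/8$. The claim follows from (7) and $m/8\le M\le m$. ∎

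**Proposition C.6.** *Under (1), every algorithm of cost at most $k'/L$ has worst-case regret at least $c\sqrt{m/(nk')}$ for macro-F1 and macro-recall.*

*Proof.* Let $\varepsilon=\frac1{32}\sqrt{M/(nk')}\le1$. In ordinary rows, give candidate $j$ the entries
$$\lambda_{ij}=\frac{1+\varepsilon\sigma_j+\xi_{ij}}{2n_0}.$$
They are at most $\rho=3/n$, so row sums are at most $3m/(4n)\le s$. Lemma C.1 bounds the left side of (9) by $\varepsilon\sqrt{Mnk'}+1/(nm)\le M/16$.

On the range of these entries, the derivative of $1-e^{-\lambda}$ lies in $[1/2,1]$. Lemma C.5 therefore applies with $t_1-t_0\ge\varepsilon/4$, $\omega=1/\sqrt n$ and $R\le6k/m$. The expected regret is at least
$$c\sqrt{\frac m{nk'}}-\frac1{\sqrt n}-\frac{6k}m.$$
Since $k'\le c_0m$, the second term is at most half of the first for small $c_0$. The third is at most $6k/k'$, and we remove it by combining with Proposition C.3. ∎

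**Proposition C.7.** *Under (1), every algorithm of cost at most $k'/L$ on a fixed tree has worst-case regret at least $c\sqrt{s/k'}$ for macro-F1 and macro-recall.*

*Proof.* Take $M$ pairs from Lemma C.2, and make one member of each pair a candidate. Put
$$\rho=\frac sm,\qquad p=\frac1{8n_0\rho}\le\frac m{4ns}\le\frac14,\qquad\varepsilon=\frac1{32}\sqrt{\frac s{k'}}.$$
A cell now consists of an ordinary row and one of these pairs. In each cell, one member gets probability $\rho$ and the other gets zero. Given fair bits $\sigma_j$, the cells are independent, and candidate $j$ is the chosen member with probability $p(1+\varepsilon\sigma_j)$. Ordinary rows sum to $M\rho\le s$.

Each query reveals at most one cell. Let $W_j$ count the revealed cells of candidate $j$. The relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(p(1+\varepsilon))$ is at most their $\chi^2$-divergence, which is at most $2p\varepsilon^2$. As in Lemma C.1, the chain rule and Pinsker's inequality give
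$$|\mathbb E(\sigma_j-\tfrac12)x_j|\le\tfrac14\sqrt{p\varepsilon^2\,\mathbb E[W_j\mid\sigma_j=0]}\le\varepsilon\sqrt{p\,\mathbb EW_j}.$$
Since $\sum_j\mathbb EW_j\le nk'$, the sum over $j$ is at most $\varepsilon\sqrt{pMnk'}\le\varepsilon M\sqrt{2k'/s}\le M/16$.

Lemma C.5 applies with $t_0=1/8$, $t_1=(1+\varepsilon)/8$ and $\omega=\sqrt\rho$. The expected regret is at least
$$c\sqrt{s/k'}-\sqrt{s/m}-R.$$
For F1 we have $R=2s/m$, and both subtracted terms are absorbed when $c_0$ is small. For recall, this gives $c\sqrt{s/k'}-Ds/k'$. If $Ds/k'\le1$, we combine this bound with Proposition C.4. Otherwise, Proposition C.4 alone gives constant regret. ∎

### C.4 Deterministic algorithms

We use two results from convex geometry.

- **Vaaler's theorem [15].** The intersection of $[-1,1]^r$ with a $d$-dimensional linear subspace has $d$-dimensional volume at least $2^d$.
- **Urysohn's inequality [16, Chapter 1].** If $\mathcal K\subset\mathbb R^d$ is a convex body, $\mathcal B$ is the Euclidean unit ball, and $g$ is a standard Gaussian vector, then $\mathbb E\max_{z\in\mathcal K}\langle g,z\rangle\ge(\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal B)^{1/d}\,\mathbb E\|g\|_2$.

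We have $(\operatorname{vol}\mathcal B)^{1/d}\le C/\sqrt d$ and $\mathbb E\|g\|_2\ge c\sqrt d$. Every $d$-dimensional central section $\mathcal K$ of the cube therefore satisfies
$$\mathbb E\max_{z\in\mathcal K}\langle g,z\rangle\ge cd.\tag{10}$$

**Proposition C.8.** *Under (1), every deterministic algorithm of cost at most $c_0m$ has worst-case regret at least $c$ for macro-F1 and macro-recall.*

*Proof.* Use the candidates, couples and anchors of Appendix C.3, and let $\kappa\in(0,1]$ be a constant to be chosen. For each ordinary row $i$, take a vector $z_i\in[-1,1]^{M/2}$ indexed by couples. Give the two labels of couple $\ell$ the $\lambda$-entries
$$\frac{1+\kappa z_{i\ell}}{n_0}\qquad\text{and}\qquad\frac{1-\kappa z_{i\ell}}{n_0}.$$
Ordinary rows sum to at most $M/n_0\le s$, and (7) holds with $R\le8k/m$.

Run the algorithm with all $z_i=0$. Each query in row $i$ keeps its answer provided that $z_i$ satisfies one homogeneous linear equation. Let $\mathcal K_i$ be the section of the cube defined by these equations. For every choice of $z_i\in\mathcal K_i$, the algorithm makes the same queries and returns the same output.

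There are at most $c_0nm\le n_0M/4$ queries when $c_0\le1/64$. The sections therefore have average dimension at least $M/4$. Let $\mathcal K$ be the compact set of averages $\bar z=n_0^{-1}\sum_iz_i$ with $z_i\in\mathcal K_i$. By (10), for a standard Gaussian $g\in\mathbb R^{M/2}$,
$$cM\le\frac1{n_0}\sum_i\mathbb E\max_{z_i\in\mathcal K_i}\langle g,z_i\rangle=\mathbb E\max_{\bar z\in\mathcal K}\langle g,\bar z\rangle\le\sqrt M\max_{\bar z\in\mathcal K}\|\bar z\|_2.$$
Since $\mathcal K$ lies in the cube, some choice has $\|\bar z\|_1\ge\|\bar z\|_2^2\ge cM$. Fix this choice, and draw one of the two problems given by $z$ and $-z$ uniformly at random.

The ordinary $\lambda$-entries of the labels in couple $\ell$ sum to $t=1\pm\kappa\bar z_\ell$, and each entry is at most $2/n_0$. Both $\prod_i(1-u\eta_{ij})$, taken over ordinary rows, and $(1-ut/n_0)^{n_0}$ are thus $e^{-ut}+O(1/n)$, uniformly in $u$. Hence $v_j=\varphi(t)+O(1/n)$.

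The algorithm's output does not depend on the random sign, so the linear term in the expansion of $\varphi$ at 1 cancels. By (8), each candidate that it selects has $\mathbb Ev_j\le\varphi(1)+\kappa^2+O(1/n)$.

The reference selects the label with the smaller sum in each couple. By (8), it earns at least $\varphi(1)+c\kappa|\bar z_\ell|-O(1/n)$ from couple $\ell$. By (7) and $1/n\le k/m\le c_0$, the expected regret is at least
$$c\kappa-\kappa^2-Cc_0.$$
Choose $\kappa$ small, and then $c_0$ small, to make this a positive constant. ∎

*Proof of Theorem 5.2.* Proposition C.3 gives all entries for macro-precision and coverage. For macro-F1 and macro-recall, Proposition C.8 gives the first column, Propositions C.4 and C.7 give the second, and Propositions C.3 and C.6 give the third. ∎
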